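\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\begin{document}

\title{Localized states and single defect peaks\\ on the Voronoi--Delaunay random lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Voronoi--Delaunay lattice of a Poisson process, with bonds of equal strength, is disordered only through its connectivity. We prove that this disorder causes Anderson localization in every dimension $d\ge2$. Almost surely, beyond a finite threshold, both tails of the tight-binding spectrum and the upper tail of the Laplacian spectrum are pure point, with a basis of exponentially decaying eigenvectors. The proof does not use a unique continuation principle. For the Laplacian in $d=2$ we also show that the single defect picture of the density of states becomes exact at large connectivity $c$. The tail splits into peaks at $c+1+o(1)$, whose weight is asymptotic to the fraction of sites with $c$ neighbours and is asymptotically carried by those sites.
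\end{abstract}

\noindent PACS numbers: 63.50.+x, 71.23.An, 71.55.Jv
\bigskip

Disorder can trap waves \cite{And}, and it need not come from a random potential. In glasses, foams and granular packings, identical units are coupled through a network whose coordination number varies from site to site. Biroli and Monasson \cite{BM} isolated this effect in the Laplacian of a sparse random graph. Their diagonalizations and their single defect approximation suggested a simple picture. The modes in the tails are localized and sit on sites of unusual connectivity $c$. The density of states has one peak for each such $c$, with a weight equal to the proportion of these sites. They proposed to carry their approach over to finite dimensions.

The standard random lattice in finite dimension is the Voronoi--Delaunay lattice \cite{CFL}. In $d=3$, simulations of its tight-binding Hamiltonian find localized states in both tails of the band, without any random potential \cite{PCSV}. Localization at high energy is also seen numerically on planar Delaunay triangulations \cite{Rivin}. We know of no proof of localization on this lattice.

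The classical proofs \cite{FS,AM} need disorder with a regular distribution. Discrete potentials have been treated in the continuum \cite{BK,GHK}, on $\mathbb Z^2$ and $\mathbb Z^3$ \cite{DS,LZ}, and recently on every $\mathbb Z^d$ \cite{LLZ}; see also \cite{Imb}. These works use that the operator is monotone in the disorder, and that solutions obey a quantitative unique continuation estimate. Neither property is available here. Inserting a site destroys some bonds and creates others. Moreover, for $d\ge3$ two adjacent sites can share all their other neighbours, and they then support an eigenvector.

In this letter we prove localization on the Voronoi--Delaunay lattice in all dimensions, and we establish the single defect peaks in the plane.

\medskip
Let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^d$. Two sites $x,y$ are joined by a bond if their Voronoi cells share a facet. Equivalently, some point, called a \emph{witness}, is equidistant from $x$ and $y$ and strictly farther from all other sites. Let $c_x$ be the connectivity of $x$, $A$ the adjacency matrix, $D=\mathrm{diag}(c_x)$, and $W=D-A$ the Laplacian.

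Almost surely, connectivities and bond lengths grow at most like a power of $\ln|x|$. The basis vectors $\delta_x$ are thus analytic vectors, and $A$ and $W$ are essentially self-adjoint on finitely supported functions. The lattice contains induced stars of every size, obtained when a site is surrounded by a fine net of a small sphere. Hence the spectrum of $W$ is unbounded above, and that of $A$ is unbounded in both directions.

\begin{theorem}\label{loc}
For every $d\ge2$ there is $\lambda_*(d)<\infty$ such that, almost surely, the spectrum of $W$ in $\{\lambda>\lambda_*\}$ and the spectrum of $A$ in $\{|\lambda|>\lambda_*\}$ are pure point. The corresponding spectral subspaces have orthonormal bases of eigenvectors $\psi$ with $|\psi_x|\le C_\psi e^{-m_\psi|x|}$ and $m_\psi>0$.
\end{theorem}

To describe a typical site, add a site $o$ at the origin, and write $\PP^0$ and $\EE^0$ for the resulting law and expectation. Set
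\[
p_c=\PP^0(c_o=c),\qquad N(I)=\EE^0\langle\delta_o,1_I(W)\delta_o\rangle,\qquad
N_c(I)=\EE^0\big[\langle\delta_o,1_I(W)\delta_o\rangle\,1_{c_o=c}\big].
\]
Thus $N$ is the density of states, and $N_c$ is the part of it carried by sites of connectivity $c$.

\begin{theorem}\label{peaks}
Let $d=2$ and fix $0<\epsilon\le\frac12$. As $c\to\infty$,
\[
N\big([c+\tfrac12,c+\tfrac32]\big)\ \sim\ N_c\big([c+1-\epsilon,c+1+\epsilon]\big)\ \sim\ p_c .
\]
\end{theorem}

In our normalization, the Cayley tree formula of \cite{BM} gives the eigenvalue $c+c/(c-q)$ for a defect in a tree of branching number $q$. Its large $c$ limit is the position found here. Throughout, $C$ denotes constants that depend only on $d$.

\medskip
We begin with Theorem \ref{peaks}, so that $d=2$ for the moment. Call a site of connectivity $k$ \emph{solitary} if all sites at graph distance one or two from it have connectivity at most $2k/\sqrt{\ln k}$, and at most $1500k$ bonds touch its neighbours. The geometric input is that strong defects are almost always solitary.

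\begin{lemma}\label{geom}
For large $k$,
\[
k^{-7}\le p_{k+1}/p_k\le k^{-1},\qquad
\PP^0(o\text{ is not solitary}\mid c_o=k)\le \exp(-k^{3/4}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{peaks}]
Let $o$ be solitary with $c_o=c$, and take the single defect trial vector $\psi=\delta_o-c^{-1}\sum_{y\sim o}\delta_y$. The vector $(W-c-1)\psi$ vanishes at $o$. At any other site $x$ its modulus is $n_x/c$, where $n_x$ counts the bonds at $x$ that join a first neighbour of $o$ to a second neighbour. Hence
\[
\|(W-c-1)\psi\|^2\le C/\sqrt{\ln c},\qquad \|\psi-\delta_o\|^2=1/c .
\]
With Lemma \ref{geom}, this gives $N_c([c+1-\epsilon,c+1+\epsilon])\ge(1-o(1))p_c$.

For the upper bound, let $\mathcal T$ consist of the sites with $c_x\ge c$ and the non-solitary sites with $c_x\ge c-7\sqrt c$. By Lemma \ref{geom},
\[
\PP^0(o\in\mathcal T)\le p_c\big(1+C/c+c^{C\sqrt c}e^{-c^{3/4}/2}\big)=(1+o(1))p_c .
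\]
Let $u$ vanish on $\mathcal T$. We bound $\langle u,Wu\rangle$ by applying $(u_x-u_y)^2\le(1+t)u_x^2+(1+1/t)u_y^2$ to each bond. On the bonds of a solitary site $x$ with $c-7\sqrt c\le c_x\le c-1$, take $t=5/(4c)$. The total coefficient of $u_x^2$ is then at most $c+\frac14$. Two such sites are not adjacent and have no common neighbour.

By planarity, the other bonds can be oriented so that at most five leave each site. Give the weight $1+\sqrt c$ to the tail and $1+1/\sqrt c$ to the head. These bonds contribute at most $c_y+6\sqrt c$ to a site $y\notin\mathcal T$. A neighbour of one of the solitary defects receives a further $1+4c/5$, but it has $c_y=o(c)$. So all remaining coefficients are less than $c$, and $\langle u,Wu\rangle\le(c+\frac14)\|u\|^2$.

Multiplication by $1_{\mathcal T}$ is therefore injective on the range of $P=1_{[c+1/2,c+3/2]}(W)$. The polar decomposition of $1_{\mathcal T}P$ gives a translation covariant partial isometry $U$ with $U^*U=P$ and $UU^*\le1_{\mathcal T}$. By stationarity (mass transport), $\EE^0\sum_xU_{xo}^2=\EE^0\sum_xU_{ox}^2$. Hence $\EE^0P_{oo}\le\PP^0(o\in\mathcal T)$, which completes the proof.
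\end{proof}

Cells with many sides have been studied in \cite{Hil,BCR,BC}. The integral formula, the scaling argument and the removal of a side used below are taken from this literature, where the upper bound on $p_{k+1}/p_k$ is also known.

\begin{proof}[Proof of Lemma \ref{geom}]
Write the neighbours of $o$, in angular order, as $y_i=2h_i(\cos\theta_i,\sin\theta_i)$. Let $\alpha_i=\theta_{i+1}-\theta_i$, and let $s_i$ be the length of the corresponding side of the cell $\cV$ of $o$. The flower $F=\bigcup_{v\in\cV}B(v,|v|)$ has area $2\int h(\theta)^2d\theta$, where $h$ is the support function of $\cV$. We have
\begin{equation}\label{pk}
p_k=\int e^{-|F|}\,dy ,
\end{equation}
the integral being over unordered $k$-point sets whose bisectors with $o$ bound a $k$-gon. Given the $y_i$, the other sites form a Poisson process outside $F$.

By scaling, $|F|$ has the Gamma law of parameter $k$ given $c_o=k$. So $\cV\subset B(o,\sqrt k)$ except with conditional probability $e^{-k/2}$. Restricting (\ref{pk}) to $|\theta_i-2\pi i/k|\le1/k$ and $1\le|y_i|/\sqrt k\le1+k^{-2}$ gives
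\begin{equation}\label{low}
p_k\ge C^{-k}k^{-2k}.
\end{equation}

\emph{A volume bound.} Consider the $m$-point sets whose bisectors with $o$ all support a common convex set, which contains $o$ and lies in $B(o,r)$. We claim that their volume is at most
\begin{equation}\label{vol}
(Cr^2/m^3)^m .
\end{equation}
Treat the four quadrants separately. For $|\theta|\le\pi/4$, put $t=\tan\theta$ and $f=h/\cos\theta$. Then $f$ is a convex function of $t\in[-1,1]$, with $0\le f\le2r$ and slopes in $[-r,r]$, and $dy_i\le4h_i\,df_i\,dt_i$.

Use as variables $t_1$, $f_1$, the gaps $g_i=t_{i+1}-t_i$, the slope of the first chord, and the increments $e_i\ge0$ of successive chord slopes. The Jacobian is $\prod g_i$. At the cost of a factor $e^{4m}$ we may insert $\exp(-m\sum g_i-m\sum e_i/r)$ and integrate the variables independently. Each point gives at most $4r$, each gap $m^{-2}$ and each increment $r/m$. The remaining variables give at most $Cr^2$, and (\ref{vol}) follows.

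Fix $\kappa=1/200$, and call $y_i$ \emph{degenerate} if
\[
h_i<k^{1/2-\kappa},\quad\text{or}\quad\alpha_i<k^{-1-\kappa},\quad\text{or}\quad s_i<k^{-1/2-\kappa}.
\]
Take $m=k$ and $r=\sqrt k$ above. Then $g_i\le2\alpha_i$ and $e_i=s_i\cos\theta_i$. Each prescribed degenerate point thus multiplies the bound by $Ck^{-\kappa}$, unless it is first or last in its quadrant. Call the cell \emph{typical} if it lies in $B(o,\sqrt k)$ and has at most $k/\sqrt{\ln k}$ degenerate neighbours. Comparison with (\ref{low}) gives
\[
\PP^0(\cV\text{ is not typical}\mid c_o=k)\le e^{-k/2}+C^ke^{-\kappa k\sqrt{\ln k}}\le2e^{-k/2}.
\]

\emph{The ratios.} A typical cell has a corner between two non-degenerate sides $i,i+1$. A line with normal direction in the middle third of $(\theta_i,\theta_{i+1})$, passing at depth less than $k^{-3}$ below this corner, cuts off that corner only. The corresponding positions of a new neighbour have area at least $k^{-5}$, and adding it decreases $|F|$. So (\ref{pk}) gives $(k+1)p_{k+1}\ge k^{-5}p_k/2$.

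Conversely, a typical cell has at least $k/2$ sides with $\alpha_{i-1},\alpha_i\le k^{-3/4}$ and $s_i\le k^{-1/4}$. Removing one adds to the cell a triangle of height at most $1/k$, and increases $|F|$ by at most $1$. Given the new polygon, the removed point lies in a set of area at most $k\cdot C\sqrt k\cdot k^{-3/4}\cdot k^{-1}$. Thus $kp_k/4\le Ck^{-1/4}p_{k-1}$. This proves both ratio bounds.

\emph{Shared neighbours.} Condition on a typical cell, and apply the inversion $y\mapsto2k^{1/2-\kappa}y/|y|^2$. The $y_i$ become the vertices $w_i$ of a convex polygon $\mathcal P$, a multiple of the polar of $\cV$. The other sites become a Poisson process in $\mathcal P$, of intensity at least $k^{1-2\kappa}/4$ in $B(0,2)$.

A non-degenerate vertex has $k^{-\kappa}\le|w_i|\le1$, so its outgoing edge has length at least $k^{-1-2\kappa}/2$. Its exterior angle is the angle subtended at $o$ by the side $i$ of $\cV$, which is at least $s_ih_i/k\ge k^{-1-2\kappa}$.

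It follows that a strip of width $\eta=k^{-6\kappa}$ contains at most $Ck^{1-\kappa}$ non-degenerate vertices. Indeed, the directions of their outgoing edges are $k^{-1-2\kappa}$ apart, so at most $Ck^{1-\kappa}$ of these edges make an angle less than $k^{-3\kappa}$ with the strip. Each of the others has an initial piece of transverse extent $k^{-1-5\kappa}/C$ inside the strip of width $3\eta$. By convexity there are at most $C\eta k^{1+5\kappa}$ such pieces.

Suppose that a site other than $o$, with image $w\in\mathcal P$, is adjacent to at least $k^{1-\kappa/2}$ non-degenerate $y_i$. Discard the $w_i$ within $\eta/2$ of $w$. Take the most populated quadrant at $w$, and in it a vertex $w_b$ of median direction. By the bound on strips, each side of the line $ww_b$ contains a non-degenerate vertex at distance at least $\eta/2$ from this line.

Inversion preserves discs that avoid $o$, so there is an empty disc through $w$ and $w_b$. It contains one of the two half-discs with diameter $ww_b$. Let $w_a$ be the vertex just found on that side, and let $z$ be the point of $[w_b,w]$ at distance $\eta/4$ from $w_b$. Shrink the triangle $w_aw_bz$ about $z$ by the factor $\eta/12$. The result lies in the empty half-disc and in $\mathcal P\cap B(0,2)$, and it contains a disc of radius $\eta^3/C$. A union bound over a grid shows that such an empty disc exists with probability at most $k^C\exp(-k^{1-38\kappa}/C)$.

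\emph{Other neighbours.} Note that $F\subset B(o,2\sqrt k)$. Except with probability $Ce^{-k/C}$, the disc $B(o,8\sqrt k)$ contains at most $500k$ sites, and $B(o,12\sqrt k)\setminus B(o,2\sqrt k)$ contains no empty disc of radius $\sqrt k$. The cell of each site in $B(o,8\sqrt k)$ then lies within $3\sqrt k$ of that site. In particular, the second neighbours of $o$ lie in $B(o,8\sqrt k)$, and by planarity at most $1500k$ bonds touch the $y_i$.

By (\ref{vol}) and the first moment method, the probability that one of these sites has such a cell and has $m=\lceil k^{0.9}\rceil$ neighbours in the outer Poisson process is at most $Ck(Ck/m^3)^m\le e^{-m}$. Outside all these exceptional events, the first and second neighbours of $o$ have connectivity at most $1+k/\sqrt{\ln k}+k^{1-\kappa/2}+m$. So $o$ is solitary.
\end{proof}

\medskip
Trial vectors locate the peaks, but they cannot exclude tunnelling between distant defects. This is the content of Theorem \ref{loc}, to which we now turn, for any $d\ge2$. We treat together the upper tails of
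\[
H=\mu D+\nu A,\qquad(\mu,\nu)\in\{(1,-1),(0,1),(0,-1)\}.
\]
We shall attach to each region an integer, its charge, which counts the resonances that can be felt from outside. The charge cannot increase when the region grows through defect-free material. Fluctuations of the lattice make it drop with a fixed probability in each shell, so that defects end up screened.

The randomness is used through free variables, as in \cite{BK,GHK}. The hierarchy of defect regions follows \cite{FS}, and the idea of lifting resonances one at a time in successive shells appears in \cite{Imb}. In our argument the effect of the disorder is compared with the actual amplitude of the resonant state, however small that is. This is why no lower bound on the amplitude is needed.

The free variables will be tiny clusters that can be placed around a site.

\begin{lemma}\label{gadget}
Let $X$ be a locally finite set in general position with bounded cells, and let $x\in X$ have neighbours $y_1,\dots,y_k$. For all small $\zeta>0$ there is a family of at most $1/\zeta$ disjoint balls of radius $\zeta^2$ in $B(x,\zeta)$ with the following property. Let $Z$ have one point in each ball, and let $Z'$ be any locally finite set lying within $\zeta$ of $X\setminus\{x,y_1,\dots,y_k\}$. When $Z$ is added to $X\cup Z'$:

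(a) only bonds with an end in $\{x\}\cup Z$ change;

(b) before and after, the sites of $\{x\}\cup Z$ have no neighbours outside $\{x,y_1,\dots,y_k\}\cup Z$;

(c) afterwards, each $y_i$ has at least $k+1$ neighbours in $Z$ that are adjacent to no other $y_l$.
\end{lemma}

\begin{proof}
Put $x=0$, and let $\cV$ be its cell in $X$. For each $i$, select $k+1$ unit vectors pointing to the relative interior of the facet shared with $y_i$. Complete these vectors to a finite net of the sphere. Take it so fine that, for each selected $e$, the cone $K_e=\{v:\ v\cdot e\ge v\cdot e'\text{ for all }e'\text{ in the net}\}$ meets no other facet. The balls are centred at $\zeta e/2$, for $e$ in the net. The point $z_e$ of such a ball satisfies
\begin{equation}\label{ze}
|v-z_e|^2=|v|^2-\zeta\,v\cdot e+O(\zeta^2)
\end{equation}
for bounded $v$.

The cells of $\{x\}\cup Z$ lie in $\cV_\zeta=\{v:|v|\le\mathrm{dist}(v,X)+\zeta\}$. This set is star-shaped and decreases to $\cV$ as $\zeta\to0$. In general position, cells that touch share a facet. So for small $\zeta$, all sites outside $\{x,y_1,\dots,y_k\}\cup Z$ are strictly farther than $x$ from every point of $\cV_\zeta$. This gives (b).

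It also shows that a bond not ending at $x$ can be destroyed only if it is a bond $y_iy_l$. Such a bond has a witness in $X$, which remains a witness for small $\zeta$. Adding sites creates no bond between old sites, so (a) holds.

Finally let $e$ be selected for $y_i$. By (\ref{ze}), all limit points of the cell of $z_e$ lie in $K_e\cap\cV$. This excludes a bond to any other $y_l$. In a small fixed neighbourhood of the point where the ray $e$ meets the facet, $z_e$ is the unique nearest site once $y_i$ is ignored. The bisector of $z_e$ and $y_i$ crosses this neighbourhood and provides a witness.
\end{proof}

Call $x$ \emph{stable} if the conclusion of Lemma \ref{gadget} holds for the chosen $\zeta$ and no other point of $X$ lies within $2\zeta$ of $x$. The graph is invariant under dilations. We may therefore take $\Pi=X\cup Y$, with $X$ and $Y$ independent Poisson processes of intensities $1$ and $\tau$.

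Divide space into cubic \emph{blocks} of side $\ell$, indexed by $\mathbb Z^d$. Distances and adjacency of blocks refer to the maximum norm, and $S^{[t]}$ is the $t$-neighbourhood of a set $S$ of blocks. A block $j$ is \emph{suitable} if every ball of radius $\ell/100$ centred in $j^{[3]}$ meets $X$, and $j$ contains at most $1/\zeta$ points of $X$, all stable. The first condition forces all bonds at sites of $j^{[2]}$ to have length at most $\ell/50$, whatever sites are added to $X$. Suitability thus depends only on $X$ in $j^{[4]}$. Its probability tends to one if we let $\zeta\to0$ and then $\ell\to\infty$.

Among the points of $X$ in suitable blocks, choose measurably a maximal set of pairwise non-adjacent points, together with their families of balls. Call such a family \emph{clean} if $Y$ has no point in it, or exactly one point in each of its balls. The points of $Y$ outside the clean families are \emph{stray}. A block $j$ is \emph{regular} if all blocks of $j^{[2]}$ are suitable and contain no stray point.

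The chosen points $b$ that lie in regular blocks are the \emph{switches}. Put $\sigma_b=1$ if $Y$ meets the balls of $b$, and $\sigma_b=0$ otherwise. Let $Z_b$ be the set of points of $Y$ in these balls if $\sigma_b=1$. If $\sigma_b=0$, let $Z_b$ consist of one auxiliary uniform point in each ball.

Let $\cG$ be the $\sigma$-field generated by $X$, the sets $Z_b$, and the points of $Y$ outside the balls of the switches. Given $\cG$, the $\sigma_b$ are independent, with odds $(\tau|B(0,\zeta^2)|)^{|Z_b|}$. We let $H=H_\sigma$ act on the $\cG$-measurable vertex set $V=\Pi\cup\bigcup_bZ_b$. Absent points are isolated vertices, which only add the eigenvalue $0$. We write $V(S)$ for the vertices in a set of blocks $S$, and $\|u\|_S$ for the norm of $u$ on $V(S)$. Finally, $\sigma^b$ is $\sigma$ with the switch $b$ reversed.

If $j$ is irregular, some block of $j^{[2]}$ is unsuitable or meets $Y$. This event depends only on $X$ and $Y$ in $j^{[6]}$. We fix $\ell$, then $\zeta$, then $\tau$, depending only on $d$, so that it is rare enough for the Peierls argument. The probability that a block starts a path of diameter $n$ within distance $5$ of such events is then at most $Ce^{-n}$. The construction has the following properties for every $\sigma$.

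\begin{itemize}
\item[(P1)] Both values of each switch have conditional probability at least $1/C$. The number of vertices in $j$ is at most $C$ times the number of points of $\Pi$ in $j^{[1]}$.
\item[(P2)] A regular block has at most $C$ vertices, each of connectivity at most $C$. A bond joins equal or adjacent blocks, unless it passes only through irregular blocks.
\item[(P3)] Let $N_b$ consist of $b$, its neighbours in $X$, and $Z_b$. It lies within one block of $b$, and reversing $b$ changes only bonds inside $N_b$. If all blocks of $j^{[1]}$ are regular, each vertex of $j$ belongs to some $N_b$ with $b$ in $j^{[1]}$.
\item[(P4)] Let $\lambda\ge C$ and $\sigma_b=0$. For each finitely supported $u$ there is $u'$, equal to $u$ outside $N_b$, such that
\[
\langle u',(\lambda-H_{\sigma^b})u'\rangle\le\langle u,(\lambda-H_\sigma)u\rangle-\frac1{6\lambda}\|u\|_{N_b}^2 .
\]
\end{itemize}

Property (P1) and the first part of (P2) are immediate. A bond longer than $\ell$ lies in an empty ball of radius at least $\ell/2$, which gives the rest of (P2). Within distance $2\ell$ of a switch, all added sites belong to clusters at chosen points, so Lemma \ref{gadget} applies. Together with the maximality of the chosen set, this gives (P3).

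To prove (P4), let $f$ be the restriction of $u$ to $\{b\}\cup Z_b$, and $v$ its restriction to the neighbours $y_1,\dots,y_k$. In the state $\sigma_b=s$, the terms of the quadratic form that involve $f$ or $s$ are
\[
\langle f,(\lambda-H^s)f\rangle-2\nu\langle f,T_sv\rangle-\mu\sum_im_{s,i}v_i^2 .
\]
Here $H^s$ is the compression of $H$ to $\{b\}\cup Z_b$, the matrix $T_s$ records the bonds from this set to the $y_i$, and $m_{s,i}$ counts those that end at $y_i$. The minimum over $f$ is attained at some $f_s$ with $\|f_s\|\le\|v\|$, and equals
\[
-\mu\sum_im_{s,i}v_i^2-\lambda^{-1}\|T_sv\|^2+O(\lambda^{-2})\|v\|^2 .
\]
We have $m_{0,i}\le1\le m_{1,i}$ and $\|T_0v\|^2\le k\|v\|^2$, while Lemma \ref{gadget}(c) gives $\|T_1v\|^2\ge(k+1)\|v\|^2$. Reversing the switch and replacing $f$ by $f_1$ thus lowers the form by at least $\frac\lambda2\|f-f_0\|^2+\frac1{2\lambda}\|v\|^2$. This implies (P4).

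\medskip
We now define the charge, at a fixed large $\lambda$. For a finite set of blocks $S$, let
\begin{equation}\label{form}
a_S(u)=\sum_{x\in V(S)}\big(\lambda-(\mu+1)c_x\big)u_x^2+\sum_{\text{bonds }xy\subset V(S)}(u_x-\nu u_y)^2 .
\end{equation}
Call a vertex of $V(S)$ \emph{inner} if all its neighbours are in $V(S)$. If $w$ is supported on inner vertices, the associated bilinear form is $a_S(u,w)=\langle(\lambda-H)u,w\rangle$. Let $\mathrm{Sol}(S)$ be the space of real functions on $V(S)$ with $Hu=\lambda u$ at all inner vertices.

The \emph{charge} $q(S)$ is the largest dimension of a subspace of $\mathrm{Sol}(S)$ on which $a_S$ is negative definite. The set $S$ is \emph{neutral} if $q(S)=0$. The charge depends only on the switches in $S^{[1]}$. It is at most the number of non-inner vertices, since a solution that vanishes on them has $a_S(u)=0$.

The form (\ref{form}) is superadditive in $S$, and $a_j(u)\ge\frac\lambda2\|u\|_j^2$ on a regular block. Hence, if $S$ is the disjoint union of sets $S_i$ and a set $M$ of regular blocks,
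\begin{equation}\label{sub}
a_S(u)\ge\sum_ia_{S_i}(u)+\frac\lambda2\|u\|_M^2,\qquad q(S)\le\sum_iq(S_i).
\end{equation}
The second inequality holds because solutions restrict to solutions.

Let $\cS$ be any set of blocks that contains the irregular ones. A \emph{hole} is the intersection of $\cS$ with a connected component of $\cS^{[5]}$. Blocks outside $\cS^{[5]}$ are \emph{open}. The \emph{cost} of a path of blocks is the number of open blocks on it, not counting the first. Given a source set, let $\rho(j)$ be the least cost of a path from the source to $j$.

The function $\rho$ is constant on each component of $\cS^{[5]}$. By (P2), it changes by at most one along a bond. Let $\Gamma_n$ consist of the blocks at level $\rho=n$ or $n+1$ that are adjacent to a block at the other level. These blocks are at distance at least $5$ from $\cS$, and they contain both ends of every bond leaving $\{\rho\le n\}$. Therefore
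\begin{equation}\label{cut}
|\langle u1_{\rho\le n},H\,u1_{\rho>n}\rangle|\le C\|u\|^2_{\Gamma_n}.
\end{equation}
The next lemma is the screening mechanism.

\begin{lemma}\label{screen}
Let $R\ge C$ be an integer and $C\le\lambda\le R^{d+2}$. Fix $\cG$, the set $\cS$ and the switches in $\cS^{[1]}$. Let the source $K$ be a nonempty union of holes with at most $R^{d+1/2}$ blocks. Suppose that all other holes meeting $K^{[R^{d+5}]}$ are neutral and have diameter at most $R$. Then $\{\rho\le R^{d+3}\}$ is contained in $K^{[R^{d+5}]}$, and it is neutral with probability at least $1-e^{-\sqrt R}$.
\end{lemma}

\begin{proof}
After leaving $K^{[5]}$ for the last time, a path advances by at most $R+12$ per unit of cost. This gives the inclusion. By (\ref{sub}), the charge of $\{\rho\le t\}$ is nonincreasing for $t\le R^{d+3}$. At $t=0$ it is at most $C|K^{[5]}|\le R^{d+1}$.

Fix $t\le R^{d+3}-R$, and put $U=\{\rho\le t\}$, $U'=\{\rho\le t+R\}$ and $M=U'\setminus(U\cup\cS)$. Let $\mathcal B$ be the set of switches outside $\cS^{[1]}$ with $t+2\le\rho\le t+R-2$. Condition on all other switches; this determines $q=q(U)$. We claim that
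\begin{equation}\label{drop}
\PP\big(q(U')<q\big)\ge1/C\qquad\text{if }q\ge1 .
\end{equation}
The lemma follows from (\ref{drop}) by dividing the $R^{d+2}$ successive shells into $R^{d+1}$ groups of $R$. The probability that a positive charge survives some group unchanged is at most $R^{d+1}e^{-R/C}$.

\emph{Reduction to one number.} On $\mathrm{Sol}(U)$, write $a_U$ as a nonnegative form minus $\sum_{i=1}^q\xi_i(u)^2$, with $\xi_i$ linear. Let $\mathcal X$ be the space of functions on $V(U')$ whose restrictions lie in $\mathrm{Sol}(U)$ and in $\mathrm{Sol}(S)$ for each hole $S\subset U'\setminus U$. For $b\in\mathcal B$, the set $N_b$ lies in $V(M)$ and consists of inner vertices of $U'$. So $\mathcal X$ and the $\xi_i$ do not depend on the switches in $\mathcal B$. By (\ref{sub}), for $u\in\mathcal X$,
\begin{equation}\label{pos}
E_\sigma(u):=a_{U'}(u)+2\sum_i\xi_i(u)^2\ \ge\ \sum_i\xi_i(u)^2+\frac\lambda2\|u\|_M^2 .
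\end{equation}
Hence the maximum
\[
g(\sigma)=\max_{u\in\mathcal X}\big(2\xi_1(u)-E_\sigma(u)\big)
\]
is attained at some $\varphi=\varphi_\sigma$, which satisfies $E_\sigma(\varphi,\cdot)=\xi_1$ on $\mathcal X$. Put $I_b(\sigma)=\|\varphi\|^2_{N_b}$ and $I=\sum_{b\in\mathcal B}I_b$.

For $t<n<t+R$, the function $\varphi^n=\varphi1_{\rho>n}$ lies in $\mathcal X$ and is annihilated by all the $\xi_i$. So $E_\sigma(\varphi,\varphi^n)=0$, and (\ref{cut}) gives
\[
E_\sigma(\varphi^n)=-E_\sigma(\varphi-\varphi^n,\varphi^n)\le C\|\varphi\|^2_{\Gamma_n}.
\]
With (\ref{pos}) and $\lambda\ge C$, we get $\|\varphi\|^2_{\Gamma_{n+1}}\le e^{-1}\|\varphi\|^2_{\Gamma_n}$ for $t<n\le t+R-2$. By (P3), $\|\varphi\|^2_{\Gamma_{t+3}}\le I$. Therefore
\begin{equation}\label{tail}
E_\sigma(\varphi^{t+R-1})\le Ce^{-R}I(\sigma).
\end{equation}

Call $\sigma$ \emph{persistent} if $q(U')=q$. In this case $a_{U'}$ is negative definite on a $q$-dimensional subspace of $\mathrm{Sol}(U')\subset\mathcal X$. By (\ref{pos}), the map $(\xi_1,\dots,\xi_q)$ is injective on this subspace, hence onto. So the subspace contains $u$ with $\xi(u)=(\frac12,0,\dots,0)$. Then $E_\sigma(u)<\frac12$, and thus $g>\frac12$.

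If $w\in\mathcal X$ is supported on inner vertices, then $E_\sigma(u,w)=\xi_1(w)$. The inequality $E_\sigma(u-w)\ge0$ then reads $2\xi_1(w)-E_\sigma(w)\le E_\sigma(u)$. For $w=\varphi-\varphi^{t+R-1}$, the left side equals $g-E_\sigma(\varphi^{t+R-1})$. By (\ref{tail}),
\begin{equation}\label{pin}
\sigma\text{ persistent}\quad\Longrightarrow\quad\tfrac12<g(\sigma)<\tfrac12+Ce^{-R}I(\sigma).
\end{equation}
In particular $I(\sigma)>0$ for persistent $\sigma$.

\emph{Reversing a switch.} Let $b\in\mathcal B$ and $\chi=\varphi_{\sigma^b}-\varphi_\sigma$. The two stationarity equations give
\[
\frac\lambda2\|\chi\|_M^2\le E_{\sigma^b}(\chi)=\langle(H_{\sigma^b}-H_\sigma)\varphi_\sigma,\chi\rangle\le CI_b(\sigma)^{1/2}\|\chi\|_M .
\]
Each vertex lies in at most $C$ of the sets $N_b$. So for $\lambda\ge C$, reversing $b$ changes both $I_b$ and $I$ by a factor at most $2$. Applying (P4) to the maximizer in the state $\sigma_b=0$, we obtain in either state
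\begin{equation}\label{move}
|g(\sigma^b)-g(\sigma)|\ge I_b(\sigma)/(12\lambda).
\end{equation}

Put $\omega_b=I_b/I$, and $\omega_b=0$ if $I=0$. Then $\omega_b(\sigma)\le4\omega_b(\sigma^b)$. If $\sigma$ and $\sigma^b$ are both persistent, (\ref{pin}) and (\ref{move}) give $\omega_b(\sigma)\le C\lambda e^{-R}$. Since $|\mathcal B|\le R^C$, such switches carry at most half of the total weight. We now change variables from $\sigma$ to $\sigma^b$, using (P1):
\[
\tfrac12\,\PP(\text{persistent})\le\sum_b\EE\big[\omega_b(\sigma)1_{\sigma^b\text{ not persistent}}\big]
\le C\sum_b\EE\big[\omega_b(\sigma)1_{\sigma\text{ not persistent}}\big]\le C\,\PP(\text{not persistent}).
\]
This proves (\ref{drop}).
\end{proof}

We apply this lemma on a sequence of scales. Let $\lambda_0\ge C$ be an integer. Let $\lambda\in(\lambda_0,2\lambda_0)$ be fixed or, more generally, $\cG$-measurable. Let $R_0$ be the multiple of $12$ nearest to $\lambda_0^{1/(d+1)}$, and set
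\[
R_{k+1}=R_k^{d+6},\qquad\Delta_k=R_k^{d+5},\qquad J=2(d+6),\qquad p=100d^2(d+6).
\]
Let $\cS_0$ be the set of irregular blocks. A hole of $\cS_k$ is \emph{active} if it has diameter greater than $R_k$ or is not neutral. We obtain $\cS_{k+1}$ by adding to $\cS_k$ the $\Delta_k$-neighbourhoods of the active holes.

Let $\cG_k$ record $\cG$, the sets $\cS_0,\dots,\cS_k$ and the switches in $\cS_k^{[1]}$. It determines $\cS_{k+1}$. By induction, the switches outside $\cS_k^{[1]}$ remain independent given $\cG_k$, with unchanged laws.

A block $j$ is \emph{$0$-bad} if $j^{[R_0/3]}$ contains more than $\lambda_0/2$ vertices, or contains a path in $\cS_0^{[5]}$ of diameter at least $R_0/12$. It is \emph{$(k+1)$-crowded} if $j^{[R_{k+1}/3]}$ contains $J$ blocks that are $k$-bad and at mutual distances greater than $R_k$. It is \emph{$(k+1)$-bad} if it is $(k+1)$-crowded, or if it lies in a finite hole of $\cS_{k+1}$ that is not neutral.

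\begin{lemma}\label{scales}
For every $k\ge0$:

(a) all blocks of an active hole of $\cS_k$ are $k$-bad;

(b) any $n$ blocks at mutual distances greater than $R_k$ are all $k$-bad with probability at most $R_k^{-pn}$;

(c) if $j$ is not $k$-bad, a path from $j$ that reaches distance $R_k/4$ has cost at least $R_k/(2R_0)$ relative to $\cS_k$.
\end{lemma}

\begin{proof}
We argue by induction, and prove (c) with the bound $\gamma_kR_k/R_0$, where
\[
\gamma_k=\prod_{i<k}(1-20J/R_i)\ge\tfrac12 .
\]
Let $k=0$. A hole containing a block that is not $0$-bad stays within $R_0/12$ of that block. Its connectivities are at most $\lambda_0/2$, so the form (\ref{form}) is nonnegative and (a) holds. Statement (c) is immediate. The event that $j$ is $0$-bad is contained in an event of probability at most $e^{-R_0/C}$ determined by $X$ and $Y$ in $j^{[R_0/3+11]}$. This follows from (P1) and the Peierls bound, and it gives (b).

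Assume the lemma for $k$, and let $j$ not be $(k+1)$-crowded. The $k$-bad blocks in $j^{[R_{k+1}/3]}$ are covered by fewer than $J$ balls of radius $R_k$. Let $\mathcal D$ be the union of the concentric balls of radius $2\Delta_k$. Within distance $\Delta_k/2$ of a block of $j^{[R_{k+1}/4]}\setminus\mathcal D$ there is no $k$-bad block, and $\cS_{k+1}$ coincides with $\cS_k$.

Suppose that $j$ lies in a hole $S$ of $\cS_{k+1}$. Either $S$ is an inactive hole of $\cS_k$, or the part of $S^{[5]}$ in $j^{[R_{k+1}/4]}$ lies in $\mathcal D$. In the second case, connectedness gives $\mathrm{diam}\,S\le5J\Delta_k<R_{k+1}/4$. This proves (a).

In the second case, let $K$ be the union of the active holes of $\cS_k$ in $S$. Then $|K|\le J(2R_k+1)^d$ and $K^{[\Delta_k]}\subset S$, and all other old holes in $S$ are inactive. By Lemma \ref{screen} and (\ref{sub}), given $\cG_k$, the hole $S$ fails to be neutral with probability at most $e^{-\sqrt{R_k}}$.

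Crowding is $\cG_k$-measurable. Non-crowded blocks at mutual distances greater than $R_{k+1}$ cannot share a hole, and the charges of distinct holes are conditionally independent. By (b) for $k$, any $i$ blocks at such distances are all crowded with probability at most $(R_{k+1}^dR_k^{-p})^{Ji}$. Summing over the set of crowded blocks, we bound the probability in (b) by
\[
\big((R_{k+1}^dR_k^{-p})^J+e^{-\sqrt{R_k}}\big)^n\le R_{k+1}^{-pn}.
\]

Finally, a path from $j$ to distance $R_{k+1}/4$ crosses at least $(R_{k+1}-20J\Delta_k)/R_k$ non-overlapping annuli of width $R_k/4$, centred at $j$, that avoid $\mathcal D$. Statement (c) for $k$ applies to each crossing. This gives (c) for $k+1$.
\end{proof}

\medskip
It remains to turn screening into decay. Finitely supported eigenvectors can hide inside neutral holes, so we project them out. For the box $\Lambda=j^{[L]}$, let $\mathcal F$ be the span of the eigenvectors of $H$ that are supported on inner vertices of $\Lambda$. Define
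\[
t_{j,L}(\lambda)=\sup\big\{\|u\|_j:\ u\in\mathrm{Sol}(\Lambda),\ u\perp\mathcal F,\ \|u\|\le1\big\},
\]
\[
\mathcal O_{j,L}=\big\{\lambda\in(\lambda_0,2\lambda_0):\ t_{j,L}(\lambda)>e^{-mL}\big\},\qquad m=\frac1{5R_0}.
\]

\begin{lemma}\label{box}
For $L$ large, depending on $\lambda_0$, and for every block $j$,
\[
\EE\sup_\lambda\PP(\lambda\in\mathcal O_{j,L}\mid\cG)\le L^{-11d}.
\]
Moreover, $\mathcal O_{j,L}$ is a union of at most $2|V(\Lambda)|^2+1$ open intervals.
\end{lemma}

\begin{proof}
We start with the second statement. Let $\mathcal M(\lambda)$ send a function $u\perp\mathcal F$ on $V(\Lambda)$ to the restriction of $(H-\lambda)u$ to the inner vertices. This map is onto the functions on inner vertices that are orthogonal to $\mathcal F$. Indeed, suppose that such a function $w$ is orthogonal to the range. Then $(H-\lambda)w$ lies both in $\mathcal F$ and in $\mathcal F^\perp$, so it vanishes. Hence $w\in\mathcal F$, and $w=0$.

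The projection $P(\lambda)=1-\mathcal M^*(\mathcal M\mathcal M^*)^{-1}\mathcal M$ onto the kernel is therefore rational in $\lambda$ and has no real pole. The top eigenvalue of $1_jP(\lambda)1_j$ is $t_{j,L}(\lambda)^2$. The numerator of $\det(e^{-2mL}-1_jP(\lambda)1_j)$ has degree at most $2|V(\Lambda)|^2$. It is not identically zero, because $P(\lambda)$ tends to the projection on the non-inner vertices as $\lambda\to\infty$. This proves the second statement.

Given $\cG$, the open set $\mathcal O_{j,L}$ depends on finitely many switches. The supremum in the lemma is thus attained at a rational, $\cG$-measurable $\lambda$, and we apply Lemma \ref{scales} to this $\lambda$.

Choose $k$ with $R_k\le L^{1/(8d)}<R_{k+1}$. Except with probability $L^{-11d}$, no block of $j^{[2L]}$ is $k$-bad or contains more than $L^{1/8}$ vertices. Assume this, and let $\rho$ be the cost from $j$ relative to $\cS_k$. By Lemma \ref{scales}(c), the set $\{\rho\le n_0\}$ lies in $j^{[L/2]}$ for $n_0=\lceil L/(2R_0)\rceil$. All holes in this set are neutral, and all its vertices are inner in $\Lambda$.

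Take $u$ as in the definition of $t_{j,L}$, and put $u^n=u1_{\rho\le n}$. For $n<n_0$ we have $\langle u^n,(\lambda-H)u\rangle=0$. By (\ref{sub}) and (\ref{cut}),
\[
\frac\lambda2\|u\|^2_{\{\rho\le n\}\setminus\cS_k}\le a_{\{\rho\le n\}}(u)\le\langle u^n,(\lambda-H)u^n\rangle\le C\|u\|^2_{\{\rho\le n+1\}\setminus\cS_k}.
\]
Iteration gives $\|u\|_{\{\rho=0\}\setminus\cS_k}\le e^{-L/(4R_0)}$. This suffices if $j\notin\cS_k$.

If $j$ lies in a hole $S$, let $\Omega=V(S^{[1]})$, $n=|\Omega|\le CL^{1/4}$ and $w=u1_\Omega$. The bonds leaving $\Omega$ have both ends in $\{\rho=0\}\setminus\cS_k$, so
\[
\|(H-\lambda)w\|\le\varepsilon:=Ce^{-L/(4R_0)}.
\]
Put $H_\Omega=1_\Omega H1_\Omega$ and $T=1_{\Omega^c}H1_\Omega$. Consider Kalman's observability Gramian
\[
G=\sum_{i=0}^{n-1}H_\Omega^i\,T^*T\,H_\Omega^i .
\]
Its kernel is the largest $H_\Omega$-invariant subspace of $\ker T$. This is the span of the eigenvectors of $H$ supported in $\Omega$, so $w\perp\ker G$.

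The quantities $\|H_\Omega\|$, $\|T\|$ and $\lambda$ are at most $L$. Hence $\|TH_\Omega^iw\|\le(i+1)L^i\varepsilon$ and $\|G\|\le nL^{2n}$. Since $G$ has integer entries, the product of its nonzero eigenvalues is at least $1$. Each of them is therefore at least $(nL^{2n})^{-n}$. It follows that
\[
\|u\|_j\le\|w\|\le e^{Cn^2\ln L}\varepsilon\le e^{-mL}
\]
for large $L$. Thus $\lambda\notin\mathcal O_{j,L}$.
\end{proof}

We conclude with the two-box argument of von Dreifus and Klein \cite{vDK}. The passage from one energy to all energies by counting intervals is in the spirit of \cite{ETV,Chu}.

\begin{proof}[Proof of Theorem \ref{loc}]
Take two distant blocks $i,j$ and put $L=\lfloor|i-j|/3\rfloor$. Given $\cG$, the sets $\mathcal O_{i,L}$ and $\mathcal O_{j,L}$ are independent. If they meet, one of them has an interval whose left endpoint $e$ is such that $e+s$ lies in the other set for all small $s>0$. By Fatou's lemma, the conditional probability of this for a given $e$ is at most the supremum in Lemma \ref{box}. Each box has at most $L^{d+1}$ vertices, except with probability $e^{-L}$. Hence
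\[
\PP(\mathcal O_{i,L}\cap\mathcal O_{j,L}\ne\emptyset)\le CL^{2d+2-11d}.
\]
This is summable in $j$. So almost surely, for each $i$, the two sets are disjoint for all but finitely many $j$.

Let $u$ be a polynomially bounded solution of $Hu=\lambda u$ with $\lambda\in(\lambda_0,2\lambda_0)$, orthogonal to all finitely supported eigenvectors. If $\|u\|_i>0$, then $\lambda\in\mathcal O_{i,L}$ for all large $L$. So $\|u\|_j\le e^{-mL}\|u\|_{j^{[L]}}$ for all distant $j$, and $u$ decays exponentially.

The closed span of the finitely supported eigenvectors has an orthonormal basis of such vectors. Let $P$ project onto its orthogonal complement, and define the measures
\[
\varrho_{xy}(I)=\langle\delta_x,P1_I(H)\delta_y\rangle,\qquad\varrho=\sum_x(1+|x|)^{-d-1}\varrho_{xx}.
\]
For $\varrho$-almost every $\lambda$, the functions $x\mapsto(d\varrho_{xy}/d\varrho)(\lambda)$ are polynomially bounded solutions. They are orthogonal to the finitely supported eigenvectors, and they do not all vanish. For $\lambda\in(\lambda_0,2\lambda_0)$ they are thus exponentially decaying eigenvectors.

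There are only countably many eigenvalues, so $\varrho$ is atomic on this interval. At an atom $\lambda$, these functions are multiples of the vectors $P1_{\{\lambda\}}(H)\delta_y$, and the Gram--Schmidt procedure gives the required basis. It remains to let $\lambda_0$ run over all large integers, and $H$ over $W$, $A$ and $-A$.
\end{proof}

Connectivity disorder alone thus localizes the tails of the spectrum in every dimension, and in the plane the Laplacian tail has the peak structure predicted in \cite{BM}. We have not located a mobility edge, proved the existence of extended states, or addressed dynamical localization. Theorem \ref{loc} does not say what proportion of the modes is finitely supported. Theorem \ref{peaks} places the weight of a peak on sites of connectivity $c$, but it does not assert that each eigenvector occupies only one such site. Its proof uses planarity, and extending it to $d\ge3$ would require control of groups of highly connected sites that share most of their neighbours.

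\end{document}
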